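\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{{\rm d}}
\newcommand{\Xb}{\overline{X}_n}
\newcommand{\ind}{\perp\!\!\!\perp}
\begin{document}

\begin{center}
{\bf HOMOGENEOUS DEFINITE STATISTICS INDEPENDENT OF THE SAMPLE MEAN:\\
THREE FAMILIES OF DISTRIBUTIONS UNDER MILD REGULARITY, A DENSE SET WITHOUT IT}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
For a sample of fixed size $n\ge2$ from a nondegenerate distribution, we ask when the sample mean can be independent of a continuous {\it definite} statistic which is homogeneous of some real degree $d$. Assume either that the distribution has a density which is locally in $L^n$ away from the origin, or that the small sublevel sets of the statistic have bounded eccentricity. Theorem 1 shows that the sign of $d$ then determines the family: normal if $d>0$, gamma if $d=0$, and inverse Gaussian (L\'evy included) if $d<0$. It also describes the statistics which occur. Theorem 2 shows that some such assumption is needed. Without it, the distributions for which the mean is independent of a continuous definite statistic of degree zero are weakly dense among all distributions on $(0,\infty)$.

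\smallskip
{\bf Key words}: characterization of distributions, sample mean, homogeneous definite statistics, gamma distribution, inverse Gaussian distribution, normal distribution, Anosov's theorem.

\smallskip
{\bf Mathematics Subject Classification 2020:} 62E10, 60E05, 39B22

\bigskip
{\bf 1. Introduction.}
We call a distribution {\it inverse Gaussian} if, for some $b\ge0$ and $c>0$, its density is
\[
f_{b,c}(x)=\sqrt{c/\pi}\;x^{-3/2}\exp\big(2\sqrt{bc}-bx-c/x\big),\quad x>0 .
\]
This includes the L\'evy distribution, $b=0$. Let $X=(X_1,\ldots,X_n)$, $n\ge2$, be a random sample from a nondegenerate distribution $F$, with mean $\Xb$ and variance $S_n^2$. For positive observations put $Q_n=\sum_{i=1}^n(1/X_i-1/\Xb)$.

\smallskip
{\bf Classical results:} {\it The sample mean is independent of $S_n$ if $F$ is normal, of $S_n/\Xb$ if $F$ is gamma, and of $Q_n$ if $F$ is inverse Gaussian. In the last case $Q_n$ has a gamma distribution} [14].

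\smallskip
Each property has a converse. See [7] for the first and [6] for the second. The third converse is due to Khatri [8], under moment conditions; see also [10]. Using Anosov's theorem [1] and its variants, Hu and Lin [5] and Lin and Stoyanov [12] replaced $S_n$ in the first two converses by any {\it feasible definite statistic} $Z_n$. They assume $n\ge3$ and a positive continuous density.

Remark 2 of [12] points to the parallel between these two results: $Z_n$ leads to the normal distribution and $Z_n/\Xb$ to the gamma. Both statistics vanish only when all observations coincide, and they are homogeneous of degrees $1$ and $0$. This suggests a question which we have not found in the literature. {\it If we keep only continuity, definiteness and homogeneity, and allow any degree, for which $F$ can such a statistic be independent of the mean?}

Under a mild regularity condition, on either $F$ or the statistic, only the three classical families occur. No algebraic form, symmetry, differentiability or translation invariance of the statistic is needed. Without the regularity condition, a dense set of distributions occurs. The same three families are known from the exactness of the saddlepoint approximation [4], [3]. Laha [9] treated the opposite problem, of describing the statistics independent of the mean when $F$ is known to be normal or gamma.

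Section 2 defines the statistics, and Section 3 states two theorems and three corollaries. Section 4 contains the tools, Section 5 the proofs of the theorems, and Section 6 two open questions.

We write $\ind$ for independence, and $A\asymp B$ if $A/B$ lies between two positive constants. The letter $C$ denotes positive constants which may change from line to line.

\bigskip
{\bf 2. Homogeneous definite statistics.}
Let $\X$ be $\R_+=(0,\infty)$ or $\R$. For $z\in\R^n$, let $\bar z$ be the mean of its coordinates, $|z|$ its Euclidean norm and $\|z\|=\max_i|z_i|$. Put $\one=(1,\ldots,1)$ and $\Delta=\{u\in\R_+^n:\bar u=1\}$. Lebesgue measure $\dd u$ on $\Delta$ is normalized so that $\dd z=x^{n-1}\dd x\,\dd u$ when $z=xu$.

We call $T_n=U(X)$ a {\bf\emph{homogeneous definite statistic}} of degree $d\in\R$ if its base function $U:\X^n\to[0,\infty)$ has these properties:

(i) $U$ is continuous;

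(ii) $U(z)=0$ iff $z_1=\cdots=z_n$, and $U$ is bounded away from zero on $\Delta$ near the boundary of $\Delta$;

(iii) $U(sz)=s^dU(z)$ for all $s>0$ and $z\in\X^n$.

\smallskip
If $\X=\R$, the second part of (ii) is automatic, continuity at the origin forces $d>0$, and
\[
|\bar z|+U(z)^{1/d}\asymp\|z\|. \tag{1}
\]
In both cases put
\[
K_t=\{u\in\X^n:\ \bar u=1,\ U(u)\le t\},\qquad r(t)=\sup_{u\in K_t}\|u-\one\|.
\]
There is $t_0>0$ such that $K_t$ is a compact neighbourhood of $\one$ in $\Delta$ for $0<t\le t_0$. Also $r(t)\to0$ as $t\to0$.

We say that $T_n$ has {\bf\emph{bounded eccentricity}} if, for some $k>0$ and all small $t$, the set $K_t$ contains $\{u\in\Delta:\|u-\one\|\le k\,r(t)\}$. If $\X=\R$, we require the same of $U(-z)$.

The inclusion holds if $U(u)\asymp\|u-\one\|^p$ near $\one$ in $\Delta$, for some $p>0$. It also holds if $U$ is Schur-convex on $\Delta$, since $u$ majorizes every $v\in\Delta$ with $\|v-\one\|\le\|u-\one\|/(n-1)^2$. Examples are $Q_n$, the Theil and Atkinson indices, and differences of power means.

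A feasible definite statistic $Z_n$ of degree 1, in the sense of [5], [12], is a nonnegative continuous function of the ordered residuals $X_{(i)}-\Xb$, homogeneous of degree 1 and vanishing only at zero. Hence $Z_n\asymp S_n$, and each $Z_n/\Xb^{\,\alpha}$, $\alpha\in\R$, is a further example on $\R_+$.

\bigskip
{\bf 3. Main results: Theorems 1 and 2 and Corollaries.}
The sample size $n\ge2$ is fixed. We use the following condition.

\smallskip
{\bf (R)} {\it Either $T_n$ has bounded eccentricity, or $F$ has a density $f$ such that $f^n$ is locally integrable on $\X\setminus\{0\}$.}

\medskip
{\bf Theorem 1.} {\it Let $F$ be a nondegenerate distribution on $\X$, and let $T_n$ be a homogeneous definite statistic of degree $d$. Assume {\rm(R)}. Then $\Xb\ind T_n$ iff one of the following holds:

{\rm(a)} $d>0$, $F$ is normal, and $T_n/S_n^{d}\ind(\Xb,S_n)$;

{\rm(b)} $d=0$ and $F$ is gamma;

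{\rm(c)} $d<0$, $F$ is inverse Gaussian, and $T_n/Q_n^{|d|}\ind(\Xb,Q_n)$.}

\medskip
{\bf Theorem 2.} {\it Consider the distributions $F$ on $\R_+$ for which some symmetric homogeneous definite statistic of degree $0$ is independent of $\Xb$ and uniform on $[0,1]$. They are dense, for weak convergence, among all distributions on $\R_+$.}

\medskip
{\it Remark} 1. Under (R), a positive degree is impossible for positive observations. The first alternative in (R) asks nothing of $F$, and the second asks nothing of $T_n$ beyond (i)--(iii). By Theorem 2, condition (R) cannot be omitted.

\smallskip
In the corollaries $F$ is nondegenerate, and neither a density nor moments are assumed.

\smallskip
{\bf Corollary 1.} {\it Let $F$ be a distribution on $\R_+$, and put
\[
D_k=\frac{(k-1)(X_k-\overline X_{k-1})^2}{k\,X_k\,\overline X_{k-1}\,\overline X_k},\quad k=2,\ldots,n.
\]
Let $\Phi$ be continuous on $[0,\infty)^{n-1}$, positive off the origin, and homogeneous of degree $p>0$. Then}
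\[
\Xb\ind\Phi(D_2,\ldots,D_n)\quad\Longleftrightarrow\quad F\mbox{ \it is inverse Gaussian}.
\]

With $Y=X_1+\cdots+X_{k-1}$ we have $D_k=(k-1)^2/Y+1/X_k-k^2/(Y+X_k)$. Hence $\sum_kD_k=Q_n$ and $\Phi\asymp Q_n^p$, so Theorem 1 gives necessity.

Sufficiency follows from a known chi-squared decomposition (cf. [14], [11]). Indeed, the identity $f_{b,(k-1)^2c}*f_{b,c}=f_{b,k^2c}$, used with $c$ and with $c+s$, gives $\E[e^{-sD_k}\mid Y+X_k]=(1+s/c)^{-1/2}$. By induction on $k$, the variables $D_2,\ldots,D_k,\overline X_k$ are independent.

The choice $\Phi=\sum_kD_k$ is Khatri's. Other choices are $\max_kD_k$ and $\sum_ka_kD_k^p$ with all $a_k>0$.

\smallskip
{\bf Corollary 2.} {\it Let $\X=\R_+$, and let $T_n$ be a homogeneous definite statistic of degree $d\ne0$. Suppose that $U(u)\sim k|u-\one|^p$ as $u\to\one$ in $\Delta$, where $k,p>0$. Then}
\[
\Xb\ind T_n\quad\Longleftrightarrow\quad F\mbox{ \it is inverse Gaussian and }T_n=k\,Q_n^{p/2}.
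\]

Suppose that $\Xb\ind T_n$. Then (c) holds, so $W=T_n/Q_n^{|d|}$ is independent of $V=\Xb Q_n$. As $V\to0$ we have $W=(k+o(1))V^{p/2-|d|}$. Since $0<W<\infty$ a.s., it follows that $|d|=p/2$ and $W=k$.

\smallskip
{\bf Corollary 3.} {\it Let $Z_n$ be a feasible definite statistic of degree $1$. For $F$ on $\R_+$ and $\alpha\in\R$,
\[
\Xb\ind Z_n/\Xb^{\,\alpha}\quad\Longleftrightarrow\quad\alpha=1\mbox{ and }F\mbox{ is gamma}.
\]
For $F$ on $\R$, we have $\Xb\ind Z_n$ iff $F$ is normal.}

\smallskip
Only $\alpha>1$ needs a comment. There $F$ would be inverse Gaussian, so $\Xb$ would be unbounded. Since $T_n\le C\Xb^{\,1-\alpha}$, independence would force $T_n=0$. As a by-product, the range and Gini's mean difference give the statements conjectured in [12, Section 6] and [5, Section 5].

\bigskip
{\bf 4. A ramification of Anosov's theorem and auxiliary lemmas.}
In the integro-functional equations used in [1], [5], [12], the variables separate and the domains of integration are dilates of one set. Our equation need not have either feature.

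\smallskip
{\bf Theorem A.} {\it Let $f$ be positive and continuous on an open interval $I\subset\R_+$. Let $\rho\ge0$, $\kappa=\rho d$ and $C_0>0$. Suppose that, for some function $G$,
\[
\int_{K_t}\prod_{i=1}^n\frac{f(xu_i)}{f(x)}\,\dd u=C_0\,x^{-\kappa}G(tx^d) \tag{2}
\]
whenever $0<t\le t_0$ and $xK_t\subset I^n$. Then there are real $a,b,b_0,c,\beta$ such that
\[
\log f(x)=a\log x+bx+b_0-c\,\varphi_\beta(x),\quad x\in I. \tag{3}
\]
Here $\varphi_0(x)=\log^2x$, while for $\beta\ne0$ we define $\varphi_\beta$ by $\varphi_\beta''(x)=x^{\beta-2}$ and $\varphi_\beta(1)=\varphi_\beta'(1)=0$. If $d=0$, then $c=0$.}

\smallskip
{\it Proof. Step 1. Comparison.} We use the touching argument familiar from Schwarz's theorem on second symmetric derivatives and from viscosity solutions. Put $\ell=\log f$. Let $\pi_\tau$ be finite measures on $\Delta$ whose supports shrink to $\one$ as $\tau\to-\infty$, with $M(\tau):=\frac12\int|u-\one|^2\dd\pi_\tau>0$. Define
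\[
L_\tau g(x)=\frac1{M(\tau)}\int\Big[\exp\Big(\sum_ig(xu_i)-ng(x)\Big)-1\Big]\pi_\tau(\dd u).
\]
Since $\sum_i(u_i-1)=0$, we have $L_\tau g(x)\to x^2g''(x)$ for $g\in C^2$. If $\ell-g$ has a local maximum at $x$, then eventually $L_\tau\ell(x)\le L_\tau g(x)$. The reverse inequality holds at a local minimum. Two facts follow.

\smallskip
(A1) {\it The points where $\limsup L_\tau\ell<\infty$ are dense in $I$, and so are those where $\liminf L_\tau\ell>-\infty$.} Take $g(x)=\pm N(x-x_0)^2$ with $N$ large.

\smallskip
(A2) {\it If, along a sequence, $L_\tau\ell$ converges pointwise on an open interval to a continuous $\phi$, then $\ell\in C^2$ and $x^2\ell''=\phi$ there.} Let $x^2g_0''=\phi$. If $\ell-g_0$ were not convex, then $\ell-g$ would have a local maximum for some $g=g_0-\varepsilon x^2+{}$(affine), $\varepsilon>0$. At that point $\phi\le\phi-2\varepsilon x^2$, which is impossible. Likewise $\ell-g_0$ is concave, so it is affine.

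\smallskip
Now let $\pi_\tau$ be $e^{-\rho\tau}\dd u$ restricted to $K_{e^\tau}$. Put $\xi=d\log x$ and $H(\tau)=C_0e^{-\rho\tau}G(e^\tau)$. For $x$ in a compact subset of $I$ and $\tau$ near $-\infty$, equation (2) reads
\[
L_\tau\ell(x)=\frac{H(\tau+\xi)-\pi_\tau(\Delta)}{M(\tau)}. \tag{4}
\]
If $d=0$, this is constant in $x$, and bounded by (A1). Then (A2) shows that $x^2\ell''$ is constant, which is (3) with $c=0$.

\smallskip
{\it Step 2. Smoothing.} Let $d\ne0$, and use $\xi$ as the coordinate on $I$. By (4), $H$ is continuous near $-\infty$. Since $e^{\rho\tau}M(\tau)$ is nondecreasing,
\[
M(\tau')\le CM(\tau)\quad\mbox{when }\tau-\tau'\mbox{ is nonnegative and bounded}. \tag{5}
\]
Fix a compact interval $[\xi_*,\xi^*]$ in the range of $\xi$. By (A1), choose $\xi_0>\xi^*$ at which $\limsup L_\tau\ell<\infty$, and put $\varepsilon=(\xi_0-\xi^*)/4$. Choose $\delta_1,\delta_2\in(0,\varepsilon)$ such that $\liminf L_\tau\ell>-\infty$ at $\xi_0-\delta_1$ and at $\xi_0+\delta_2$. For $\sigma$ near $-\infty$, (4) gives
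\[
H(\sigma)-H(\sigma-\delta_1)\le CM(\sigma-\xi_0),\qquad
H(\sigma+\delta_2)-H(\sigma)\ge-CM(\sigma-\xi_0).
\]
Let $Y_1,Y_2,Y_3$ be independent. Take $Y_1$ uniform on $[-\delta_1,0]$, $Y_2$ uniform on $[0,\delta_2]$, and $Y_3$ with a $C^\infty$ density supported in $[-\varepsilon,\varepsilon]$. The derivative of $\E H(\sigma+Y_1+Y_2)$ equals both
\[
\frac{\E[H(\sigma+Y_2)-H(\sigma+Y_2-\delta_1)]}{\delta_1}
\quad\mbox{and}\quad
\frac{\E[H(\sigma+Y_1+\delta_2)-H(\sigma+Y_1)]}{\delta_2}.
\]
The first form bounds it from above and the second from below, so its modulus is at most $CM(\sigma-\xi_0+\varepsilon)$.

Put $Y=Y_1+Y_2+Y_3$, so that $|Y|\le2\varepsilon$. Define $\tilde H(\sigma)=\E H(\sigma+Y)$, $\tilde\pi_\tau=\E\pi_{\tau+Y}$ and $\tilde M(\tau)=\E M(\tau+Y)$. Placing further derivatives on the density of $Y_3$ and using (5), we get
\[
|\tilde H^{(j)}(\tau+\xi)|\le C_jM(\tau-2\varepsilon)\le C_j'\tilde M(\tau),\qquad j\ge1,\ \ \xi\in[\xi_*,\xi^*].
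\]

{\it Step 3. The limit.} Identity (4) also holds for $\tilde\pi_\tau,\tilde H,\tilde M$ and the corresponding operator $\tilde L_\tau$. Thus each derivative of $\tilde L_\tau\ell$ is bounded on $[\xi_*,\xi^*]$ as $\tau\to-\infty$. By (A1), so is $\tilde L_\tau\ell$ itself. The Arzel\`a--Ascoli theorem and (A2) show that $\ell\in C^\infty$ on $(\xi_*,\xi^*)$, and that $\tilde L_\tau\ell\to x^2\ell''$ there, together with all derivatives.

Let $\psi$ be the derivative of $x^2\ell''$ with respect to $\xi$. For $\xi,\eta\in(\xi_*,\xi^*)$, as $\sigma\to-\infty$, the ratio
\[
\frac{\tilde H''(\sigma)\,\tilde H'(\sigma)}{\tilde M(\sigma-\xi)\,\tilde M(\sigma-\eta)}
\]
tends both to $\psi'(\xi)\psi(\eta)$ and to $\psi(\xi)\psi'(\eta)$. These products are therefore equal, on the whole range of $\xi$ since the interval was arbitrary. Hence $\psi$ is a constant multiple of an exponential in $\xi$, that is, of some power $x^\beta$. Integration gives (3). $\qed$

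\medskip
In Lemmas 1 and 2 we assume that $F$ is nondegenerate and $\Xb\ind T_n$. Let $\mu$ be the law of $\Xb$, and put $G(t)=\PP(T_n\le t)$. By (i) and (ii), $G(t)>0$ for $t>0$. Let $I$ be the set of positive interior points of the support of $F$. For Borel $B\subset\R_+$, independence gives
\[
\PP(\Xb\in B,\ X/\Xb\in K_t)=\int_BG(tx^d)\,\mu(\dd x). \tag{6}
\]

{\bf Lemma 1.} {\it The support of $F$ is an interval. Under {\rm(R)}, $F$ has a density $f$, and $f^n$ is locally integrable on $I$.}

\smallskip
{\it Proof.} Let $x\in\X$ lie in the support of $\mu$. The event $\{|\Xb-x|<t,\ T_n\le t\}$ has positive probability. On it all $X_i$ are close to $x$ when $t$ is small, because $r(t)\to0$ (for $x=0$, use (1)). So $x$ lies in the support of $F$. If $(y,z)$ were a gap in that support, $x=y+(z-y)/n$ would give a contradiction.

For the second claim we may assume bounded eccentricity. Take $[y,z]\subset I$ and a compact interval $J\subset(y,z)$ of positive length. For small $t$ put
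\[
\varepsilon=z\,r(t),\quad g(x)=F([x-2\varepsilon,x+2\varepsilon]),\quad g_*=\inf_Jg,\quad G_*=\min_{x\in[y,z]}G(tx^d).
\]
Then $g_*>0$, since $J$ lies in the support, and $g_*\le4\varepsilon/|J|$ by Fubini's theorem.

Let $x\in J$. If $|\Xb-x|\le\varepsilon$ and $X/\Xb\in K_t$, then all $|X_i-x|\le2\varepsilon$. Put $Y=nx-X_2-\cdots-X_n$. By (6), and since $n\ge2$,
\[
g(x)^n\ge G_*\PP(|X_1-Y|\le n\varepsilon)\ge G_*\E g(Y)\ge G_*\,g_*\,\PP(Y\in{\rm int}\,J).
\]
The last probability is positive, because $nx-J$ contains $(n-1)x$, an interior point of the support of $X_2+\cdots+X_n$. It is lower semicontinuous in $x$, so it has a positive minimum on $J$. Hence
\[
G_*\le Cg_*^{n-1}\le Cr(t)^{n-1}.
\]
In particular $G(0)=0$, so $F$ has no atoms.

Given a compact interval $J_0\subset I$, choose $[y,z]$ on the side of $J_0$ where $x^d$ is larger (either side if $d=0$). This gives $G(tx^d)\le Cr(t)^{n-1}$ on $J_0$. Put $\delta=k\,r(t)\min J_0$, where $k$ is the eccentricity constant. If all $X_i$ lie in $[x,x+\delta]\subset J_0$, then $X/\Xb\in K_t$. So (6) yields
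\[
F([x,x+\delta])^n\le C\delta^{n-1}\mu([x,x+\delta]).
\]
Integrating in $x$, we see that the functions $F([x,x+\delta])/\delta$ are bounded in $L^n$ on compact subsets of ${\rm int}\,J_0$ as $\delta\to0$. They converge weakly to $F$, so $F$ has a density in $L^n_{\rm loc}(I)$. The negative half-line is treated by reflection. $\qed$

\medskip
{\bf Lemma 2.} {\it Assume {\rm(R)} and $I\ne\emptyset$. Then $f$ has a version which is positive and continuous on $I$ and satisfies $(2)$ for some $\rho\ge0$ and $C_0>0$. The density $h$ of $\Xb$ satisfies
\[
h(x)=C_0\,x^{n-1-\kappa}f(x)^n\quad\mbox{a.e. on }I. \tag{7}
\]
If $d\neq0$, then $\rho$ is the index of regular variation of $G$ at zero.}

\smallskip
{\it Proof.} By (6), for each $t\le t_0$ and almost every $x>0$,
\[
A_t(x):=\int_{K_t}\prod_if(xu_i)\,\dd u=x^{1-n}h(x)\,G(tx^d).
\]
H\"older's inequality and the continuity of dilations in $L^n$ give $A_t/|K_t|\to f^n$ in $L^1_{\rm loc}(I)$ as $t\to0$, where $|K_t|=\int_{K_t}\dd u$. Thus the monotone functions $w_t(x)=G(tx^d)/|K_t|$ satisfy $w_th\to x^{n-1}f^n$ in $L^1_{\rm loc}(I)$.

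Both $h$ and $f^n$ have a positive integral over every subinterval of $I$. So, as $t\to0$, the $w_t$ are locally bounded above and away from zero. Each of their Helly limits $w$ satisfies $wh=x^{n-1}f^n$ a.e., so any two limits agree on a dense set. Hence $w_t\to w\in(0,\infty)$ outside a countable set.

If $d=0$, then $w$ is constant, and we take $\rho=0$. If $d\ne0$, then $G(\lambda s)/G(s)$ has a finite positive limit as $s\to0$, for a set of $\lambda$ of positive measure. By Karamata's characterization theorem [2, Theorem 1.4.1], such a limit exists for all $\lambda>0$ and equals $\lambda^\rho$. Here $\rho\ge0$ since $G$ is nondecreasing. In both cases $w=x^\kappa/C_0$. This gives (7), and
\[
A_t(x)=C_0\,x^{-\kappa}G(tx^d)f(x)^n\quad\mbox{a.e. on }I.
\]

On the open set where $xK_t\subset I^n$, the function $A_t$ is continuous. To see this, approximate $f$ in $L^n_{\rm loc}$ by continuous functions and use H\"older's inequality. The function $G(tx^d)$ is also continuous in $x$. Indeed, for $d\neq0$ and $s>0$ the set $\{U=s\}$ meets each ray at most once, so it is null. Thus $f$ has a continuous version on $I$, for which the last display holds whenever $xK_t\subset I^n$.

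Finally, $\{f>0\}$ is open and dense in $I$. Hence $\prod_if(xu_i)>0$ on a dense open set of $u$ near $\one$. So $A_t(x)>0$, and $f(x)>0$. $\qed$

\medskip
The last lemma prepares Theorem 2. Fix $\omega>0$. A {\it weight} is an $\omega$-periodic Borel function $m$ lying between two positive constants. Let $F_m$ have density proportional to $e^{-x}m(\log x)$ on $\R_+$. Put
\[
\Delta^\uparrow=\{u:\ 0\le u_1\le\cdots\le u_n,\ \bar u=1\}.
\]
Under $F_m$, given $\log\Xb=\sigma$, the vector $(X_{(i)}/\Xb)_{i\le n}$ has a law $P^m_\sigma$ on $\Delta^\uparrow$ with density proportional to $\prod_im(\sigma+\log u_i)$. These densities are uniformly bounded above and away from zero. They depend continuously, in $L^1$, on $\sigma\in\R/\omega\mathbb Z$.

Call $\Psi:\Delta^\uparrow\to[0,1]$ {\it admissible} if it is continuous, vanishes exactly at $\one$, and has null level sets. Then $\Theta_\sigma(t)=P^m_\sigma(\Psi\le t)$ is jointly continuous. Put
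\[
{\rm err}(m,\Psi)=\max_{\sigma,\ 0\le t\le1}|\Theta_\sigma(t)-t|,\qquad
\Psi^-=\min_\sigma\Theta_\sigma(\Psi),\qquad \Psi^+=\max_\sigma\Theta_\sigma(\Psi).
\]
The functions $\Psi^\pm$ are continuous, vanish exactly at $\one$, and differ from $\Psi$ by at most ${\rm err}(m,\Psi)$. For two laws on $\R_+$, let ${\rm dist}$ be the L\'evy distance between their images under the logarithm. This is a complete metric for weak convergence on $\R_+$.

\smallskip
{\bf Lemma 3.} {\it For every weight $m$, admissible $\Psi$ and $\varepsilon\in(0,1)$, there are a weight $m'$ and an admissible $\Psi'$ such that}
\[
{\rm err}(m',\Psi')<\varepsilon,\quad{\rm dist}(F_{m'},F_m)<\varepsilon,\quad
|\Psi'-\Psi|\le{\rm err}(m,\Psi),\quad\Psi'\ge\Psi^-/2.
\]

{\it Proof.} Under $P^m_\sigma$ the variable $\Theta_\sigma(\Psi)$ is exactly uniform, but it involves $\sigma$. We add a fast oscillation to $m$ so that $\sigma$ can be read approximately from $u$.

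\smallskip
{\it Step 1. Encoding.} Put $\eta=\varepsilon/9$. For an integer $N\ge2$, let $B$ be the set of $u$ for which $\log(u_1/u_2)$ is within $\omega/N$ of $\omega\mathbb Z$. Choose $N$ so large that $P^m_\sigma(B)<\eta$ for all $\sigma$, and $|\Theta_\sigma-\Theta_{\sigma'}|\le\eta$ whenever $|\sigma-\sigma'|\le\omega/N$.

Cut $\R/\omega\mathbb Z$ into $N$ equal arcs, and put $\alpha(\xi)=2^{-j}$ on the $j$th arc. The numbers $2^{-j}-2^{-l}$, $j\ne l$, are distinct. Choose $\gamma\in(0,1)$ so that they are more than $4\gamma$ apart modulo $2\pi$. Let $k$ be a strictly positive trigonometric polynomial of mean 1 such that $k(\theta)(1-\cos\theta)$ has mean less than $\eta(1-\cos\gamma)$. A Fej\'er kernel mixed with a small constant will do. For a positive integer $\lambda$ put
\[
\vartheta(\xi)=2\pi\lambda\xi/\omega-\alpha(\xi),\qquad m'=m\cdot k(\vartheta),\qquad\vartheta_i=\vartheta(\sigma+\log u_i).
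\]

Let $g$ be a trigonometric polynomial in $n$ variables with mean $\bar g$. We claim that
\[
\int_Ag(\vartheta_1,\ldots,\vartheta_n)\,\dd P^m_\sigma\to\bar g\,P^m_\sigma(A)\quad\mbox{as }\lambda\to\infty, \tag{8}
\]
uniformly in $\sigma$ and in $A$, where $A$ is $B$ or a set $\{\Psi\le t\}$. Up to a factor of modulus one, a nonconstant monomial contributes $\int e^{{\rm i}\lambda\chi(u)}v(u)\,\dd u$. Here $\chi$ is a nontrivial linear combination of the $\log u_i$, and $v$ ranges over a compact subset of $L^1$ which does not depend on $\lambda$. Since $\chi$ is analytic and nonconstant on $\Delta$, it maps absolutely continuous measures to absolutely continuous measures. The Riemann--Lebesgue lemma and compactness give (8).

Apply (8) to $\prod_ik(\vartheta_i)$ and to its products with $1-\cos\vartheta_1$ and $1-\cos\vartheta_2$. With Markov's inequality, we obtain for large $\lambda$ and all $\sigma,t$,
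\[
|P^{m'}_\sigma(\Psi\le t)-\Theta_\sigma(t)|<\eta,\quad P^{m'}_\sigma(B)<2\eta,\quad
P^{m'}_\sigma(\cos\vartheta_i<\cos\gamma)<\eta\ \ (i=1,2). \tag{9}
\]
Also $F_{m'}\to F_m$ weakly, again by the Riemann--Lebesgue lemma. Fix $\lambda$ such that (9) holds and ${\rm dist}(F_{m'},F_m)<\varepsilon$.

\smallskip
{\it Step 2. Decoding.} We have
\[
\frac{2\pi\lambda}{\omega}\log\frac{u_1}{u_2}=\alpha(\sigma+\log u_1)-\alpha(\sigma+\log u_2)+\vartheta_1-\vartheta_2 .
\]
The left side depends on $u$ only. If it is within $2\gamma$, modulo $2\pi$, of some $2^{-j}-2^{-l}$ with $j\ne l$, then $(j,l)$ is unique. In that case let $\hat\sigma(u)$ be the midpoint of the $j$th arc minus $\log u_1$. Otherwise put $\hat\sigma(u)=0$.

Off $B$, the points $\sigma+\log u_1$ and $\sigma+\log u_2$ lie in different arcs. So, by (9), $\hat\sigma$ is within $\omega/N$ of $\sigma$ in $\R/\omega\mathbb Z$, outside a set of $P^{m'}_\sigma$-measure at most $4\eta$.

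\smallskip
{\it Step 3. Correction.} The Borel function $\Theta_{\hat\sigma(u)}(\Psi(u))$ lies between $\Psi^-$ and $\Psi^+$. The densities of the $P^{m'}_\sigma$ are uniformly bounded. So, by Lusin's theorem, this function agrees with a continuous $\Psi^*$ outside a set of $P^{m'}_\sigma$-measure less than $\eta$ for all $\sigma$. By truncation we may assume $\Psi^-\le\Psi^*\le\Psi^+$.

Put $\Psi'=(1-s)\Psi^*+s\Psi$, where $s\in(0,\eta)$ is chosen so that all level sets of $\Psi'$ are null. Only countably many $s$ fail. Otherwise two level sets, for different $s$, would meet in a set of positive measure, and $\Psi$ would be constant on it.

Thus $\Psi'$ is admissible and satisfies the last two inequalities of the lemma. Moreover, $|\Psi'-\Theta_\sigma(\Psi)|\le2\eta$ outside a set of $P^{m'}_\sigma$-measure at most $5\eta$. By (9), the distribution function of $\Theta_\sigma(\Psi)$ under $P^{m'}_\sigma$ is within $\eta$ of the uniform one. Hence ${\rm err}(m',\Psi')\le8\eta<\varepsilon$. $\qed$

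\bigskip
{\bf 5. Proofs of Theorems 1 and 2.}

{\it Proof of Theorem 1. Step 1. Sufficiency.} In case (b), $T_n$ is a function of $X/\Xb$, which is independent of $\Xb$ for gamma samples. Put $T_n^0=S_n^d$ in case (a) and $T_n^0=Q_n^{|d|}$ in case (c). By the hypothesis and the classical results, $T_n/T_n^0$, $T_n^0$ and $\Xb$ are independent. Hence $\Xb\ind T_n$.

\smallskip
{\it Step 2. Necessity: the support, and degree zero.} Assume $\Xb\ind T_n$. After a reflection if needed, $I\ne\emptyset$. By Lemmas 1 and 2 and Theorem A, $f$ has the form (3) on $I$.

Suppose that $I$ has an endpoint $x_0\in\R_+$. Then $x_0$ is an endpoint of the support, and $f\asymp1$ near $x_0$ in $I$. Therefore
\[
\PP(|\Xb-x_0|\le\varepsilon)\le\PP(|X_1-x_0|\le n\varepsilon)^n=O(\varepsilon^n),
\]
whereas (7) makes this probability of order $\varepsilon$. So $I=\R_+$, and (2) holds for all $x>0$ and $t\le t_0$.

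If $d=0$, then $\X=\R_+$ and $c=0$, so $F$ is gamma. From now on, $d\ne0$.

\smallskip
{\it Step 3. Two relations between the exponents.} Suppose that $c=0$ or $\beta=0$. Then the integrand in (2) is the exponential of an affine function of $\log x$. By H\"older's inequality, $\log G(e^\tau)$ is convex on $\R$. Being bounded above, it is constant, which contradicts $G(0+)=0$. So $c\beta\ne0$.

Write $\varphi=\varphi_\beta$, and on $\Delta$ put $q(u)=\sum_i\varphi(u_i)$ and $\nu(\dd u)=\prod_iu_i^a\,\dd u$. The function $q$ is strictly convex, with minimum $0$ at $\one$. Since $\sum_i\varphi(xu_i)-n\varphi(x)=x^\beta q(u)$, equation (2) becomes
\[
\int_{K_t}e^{-cx^\beta q}\,\dd\nu=C_0\,x^{-\kappa}G(tx^d),\qquad x>0,\ \ t\le t_0. \tag{10}
\]
If $c<0$, the left side would grow faster than every power of $x^\beta$. Thus $c>0$.

The right side of (10) at $(t_0s^d,x)$ is $s^\kappa$ times its value at $(t_0,sx)$. By uniqueness of Laplace transforms,
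\[
\nu(K_{t_0s^d}\cap\{q\le y\})=s^\kappa\,\nu(K_{t_0}\cap\{q\le s^{-\beta}y\}),\qquad\tfrac12\le s^d\le1 .
\]
Put $N(y)=\nu(q\le y)$. For small $y$ both sublevel sets of $q$ lie in $K_{t_0/2}$, so $N(y)=s^\kappa N(s^{-\beta}y)$. Hence $N(y)=Cy^{\kappa/\beta}$ for small $y$. It follows that $\int_{K_{t_0}}e^{-\lambda q}\dd\nu$ equals $C\lambda^{-\kappa/\beta}$, up to an exponentially small error, as $\lambda\to\infty$.

We compare this with Laplace's method. Put $p=2-\beta$, so that
\[
\varphi(1+y)=\frac{y^2}2-\frac{p\,y^3}6+\frac{p(p+1)y^4}{24}+O(y^5).
\]
Let $\zeta$ be standard normal on the hyperplane $\sum_i\zeta_i=0$, and put $s_j=\sum_i\zeta_i^j$. The substitution $u=\one+\zeta/\sqrt\lambda$ gives
\[
\int_{K_{t_0}}e^{-\lambda q}\,\dd\nu=\frac{C}{\lambda^{(n-1)/2}}
\Big(1+\frac1\lambda\,\E\Big[-\frac a2s_2-\frac{p(p+1)}{24}s_4+\frac{p^2}{72}s_3^2\Big]+o\Big(\frac1\lambda\Big)\Big).
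\]
Since $\E\zeta_i\zeta_j=\delta_{ij}-1/n$, we have
\[
\E s_2=n-1,\qquad\E s_4=\frac{3(n-1)^2}n,\qquad\E s_3^2=\frac{6(n-1)(n-2)}n .
\]
The leading powers must agree, and the coefficient of $1/\lambda$ must vanish. Therefore
\[
\kappa=\frac{(n-1)\beta}2,\qquad12na=-p\,[(n+1)p+3(n-1)]. \tag{11}
\]
Since $\kappa=\rho d$ with $\rho\ge0$, the numbers $\beta$ and $d$ have the same sign.

\smallskip
{\it Step 4. Positive observations.} Suppose that $F$ is concentrated on $\R_+$. Then $h(x)=x^{n-1}\int_\Delta\prod_if(xu_i)\,\dd u$. By (7) and (11), $\int_\Delta e^{-\lambda q}\dd\nu=C\lambda^{-(n-1)/2}$ for all $\lambda>0$. So $N(y)=Cy^{(n-1)/2}$ for {\it all} $y>0$. In particular $q$ is unbounded on $\Delta$, which forces $\beta<0$ and $d<0$.

Now $1+q(u)\asymp(\min_iu_i)^\beta$. Also, the largest coordinate of $u$ lies in $[1,n]$. Hence, as $\varepsilon\to0$,
\[
\varepsilon^{\beta(n-1)/2}\asymp\nu(\min_iu_i\ge\varepsilon)\asymp\Big(\int_\varepsilon^1v^a\,\dd v\Big)^{n-1}.
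\]
So $a+1=\beta/2$, that is, $a=-p/2$. Since $p>2$, (11) gives $p=3$. Thus $\beta=-1$ and $a=-3/2$, and by (3), $F$ is inverse Gaussian.

\smallskip
{\it Step 5. Observations of both signs.} Otherwise $\X=\R$ and $d>0$, and Steps 2 and 3 apply on both half-lines. The index $\rho$ depends only on $G$. So, by (11), $\beta>0$ and $a$ are the same on both sides. Thus
\[
f(x)=|x|^ag(x),\qquad g(\pm x)=C_\pm\exp\big(b_\pm x-c_\pm\varphi(x)\big)\ \ (x>0),\qquad c_\pm>0,
\]
and the limits $g(0\pm)$ are finite and positive.

We claim that $\mu((0,\varepsilon])\asymp\varepsilon$ as $\varepsilon\to0$. The lower bound follows by restricting $X_2,\ldots,X_n$ to $[1,2]$. For the upper bound, choose $0<t_1<t_2$ with $\PP(t_1<T_n\le t_2)>0$. On the event $\{0<\Xb\le\varepsilon,\ t_1<T_n\le t_2\}$, relation (1) confines $\|X\|$ to a fixed compact subset of $\R_+$. Integrating first over a coordinate of largest modulus, we see that this event has probability $O(\varepsilon)$. Independence gives the claim.

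By (7) and the claim, $n(a+1)=\kappa+1$, and $h(0+)$ is finite and positive. With (11) this gives $na=-(n-1)p/2$, and then
\[
p=0\qquad\mbox{or}\qquad p=\frac{3(n-1)}{n+1}\ge1 .
\]

Suppose that $p\ge1$. Then $\varphi'(0+)=-\infty$, so $g(x)$ and $g(-x)$ increase for small $x>0$. Independence and scaling give
\[
\frac{\mu((0,\varepsilon s])}{\varepsilon s}\;s^{-\kappa}G(s^d)
=\frac1\varepsilon\int_{\{0<\bar z\le\varepsilon,\ U(z)\le1\}}\prod_i|z_i|^ag(sz_i)\,\dd z .
\]
By (1), the domain is bounded uniformly in $\varepsilon\le1$. So the right side is nondecreasing in $s$ on an interval $(0,s_0)$ which does not depend on $\varepsilon$. Letting $\varepsilon\to0$, we find that $s^{-\kappa}G(s^d)$ is nondecreasing there. But (10) shows that it is strictly decreasing. Hence $p=0$ and $a=0$.

Thus $f=f_+$ on $\R_+$ and $f=f_-$ on $(-\infty,0)$, where $f_\pm$ are positive multiples of normal densities on $\R$. It remains to show that $f_+=f_-$. Since $f_+^{*n}(nx)$ is proportional to $f_+(x)^n$, (7) gives $f^{*n}=C_1f_+^{*n}$ on $\R_+$ for a constant $C_1$. Put
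\[
\Lambda(\theta)=\int_\R e^{\theta x}f_+(x)\,\dd x,\qquad
D(\theta)=\int_{-\infty}^0e^{\theta x}(f_--f_+)(x)\,\dd x .
\]
Then $(\Lambda+D)^n=C_1\Lambda^n+O(1)$ as $\theta\to+\infty$. Here $D$ is bounded and $\log\Lambda\asymp\theta^2$. So $C_1=1$ and $D=O(\Lambda^{1-n})$. If the analytic function $f_--f_+$ were not identically zero, its first nonzero Taylor coefficient at $0$, of order $j\ge0$, would give $|D|\asymp\theta^{-j-1}$. This is impossible, so $F$ is normal.

\smallskip
{\it Step 6. The form of the statistic.} We argue as in Basu's theorem. Let $T_n^0$ be as in Step 1. It is a power of a gamma variable, so $\E(T_n^0)^{{\rm i}s}\ne0$ for real $s$. Put $k(s)=\E T_n^{{\rm i}s}/\E(T_n^0)^{{\rm i}s}$.

Exponential tilting of $F$ changes neither expectation, because both statistics are independent of $\Xb$. Rescaling multiplies both by the same factor. Hence $\E T_n^{{\rm i}s}=k(s)\E(T_n^0)^{{\rm i}s}$ throughout the normal family, or throughout the inverse Gaussian family with $b>0$, respectively. The pair $(\Xb,T_n^0)$ is complete for this exponential family, and it is sufficient also when $b=0$ is included. Therefore
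\[
\E\big[(T_n/T_n^0)^{{\rm i}s}\mid\Xb,T_n^0\big]=k(s)\quad\mbox{a.s., for every real }s.
\]
This is the independence stated in (a) and (c). $\qed$

\medskip
{\it Proof of Theorem 2.} We first check that the laws $F_m$, with $\omega$ varying, are dense. Let $f_0$ be a continuous density with compact support in $\R_+$. Define a weight by $m(\log x)=e^xf_0(x)+1/\omega$ for $-\omega/2\le\log x<\omega/2$. As $\omega\to\infty$, dominated convergence gives $e^{-x}m(\log x)\to f_0$ in $L^1$.

So fix $\omega$, a weight $m_0$ and $\varepsilon_0\in(0,1)$, and start from $\Psi_0(u)=(u_n-u_1)/n$. Given $(m_j,\Psi_j)$, let $b_j>0$ be the minimum of $\Psi_j^-$ on
\[
B_j=\{u\in\Delta^\uparrow:\ \|u-\one\|\ge1/(j+1)\}.
\]
Apply Lemma 3 with $\varepsilon_{j+1}=\min(\varepsilon_j/2,\,b_j/8)$ to obtain $(m_{j+1},\Psi_{j+1})$.

Then $F_{m_j}$ converges to a law $F$ on $\R_+$ with ${\rm dist}(F,F_{m_0})\le\varepsilon_0$. Also $|\Psi_{j+1}-\Psi_j|\le\varepsilon_j$ for $j\ge1$. So $\Psi_j$ converges uniformly to a continuous $\Psi$ with $\Psi(\one)=0$. On $B_j$ we have
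\[
\Psi\ge\Psi_{j+1}-2\varepsilon_{j+1}\ge b_j/2-b_j/4>0 .
\]
Put $V=(X_{(i)}/\Xb)_{i\le n}$. Then $T_n=\Psi(V)$ is a symmetric homogeneous definite statistic of degree $0$.

Under $F_{m_j}$, $j\ge1$, for all $x>0$ and $t\in[0,1]$,
\[
\big|\PP(\Xb\le x,\ \Psi_j(V)\le t)-t\,\PP(\Xb\le x)\big|\le\varepsilon_j .
\]
The law of $(\Xb,\Psi_j(V))$ under $F_{m_j}$ converges weakly to that of $(\Xb,T_n)$ under $F$. Hence, under $F$, the statistic $T_n$ is uniform on $[0,1]$ and independent of $\Xb$. $\qed$

\bigskip
{\bf 6. Final comments and two questions.}
The proof of Theorem 2 borrows its pattern from Riesz products and from Nash's method of removing an error by ever faster oscillations [13]. By Theorem 1, any non-gamma example it produces violates both alternatives in (R). The distribution has no density in $L^n_{\rm loc}$, and the statistic has unbounded eccentricity.

Lin and Stoyanov asked whether their smoothness condition on $F$ can be removed. Our results show that the answer depends on the shape of the sets $K_t$. It can be removed for their statistics, but not for all continuous scale-free definite statistics. We leave two questions open.

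\smallskip
{\bf Question 1.} {\it Can a non-gamma distribution in Theorem 2 be absolutely continuous?}

\smallskip
{\bf Question 2.} {\it Is condition {\rm(R)} needed in Theorem 1 when $d\ne0$?}

\bigskip
\begin{center}REFERENCES\end{center}

\noindent 1. D.\,V. Anosov, ``On an integral equation from statistics'', {\it Vestnik Leningrad State Univ.} {\bf 19} (1964), 151--154. (In Russian)

\noindent 2. N.\,H. Bingham, C.\,M. Goldie, J.\,L. Teugels, {\it Regular Variation}, Cambridge Univ. Press, Cambridge, 1987.

\noindent 3. P. Bl{\ae}sild, J.\,L. Jensen, ``Saddlepoint formulas for reproductive exponential models'', {\it Scand. J. Statist.} {\bf 12} (1985), 193--202.

\noindent 4. H.\,E. Daniels, ``Exact saddlepoint approximations'', {\it Biometrika} {\bf 67} (1980), 59--63.

\noindent 5. C.-Y. Hu, G.\,D. Lin, ``Characterizations of the normal distribution via the independence of the sample mean and the feasible definite statistics with ordered arguments'', {\it Ann. Inst. Statist. Math.} {\bf 74} (2022), 473--488.

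\noindent 6. T.-Y. Hwang, C.-Y. Hu, ``On a characterization of the gamma distribution: the independence of the sample mean and the sample coefficient of variation'', {\it Ann. Inst. Statist. Math.} {\bf 51} (1999), 749--753.

\noindent 7. A.\,M. Kagan, Yu.\,V. Linnik, C.\,R. Rao, {\it Characterization Problems in Mathematical Statistics}, Wiley, New York, 1973.

\noindent 8. C.\,G. Khatri, ``A characterization of the inverse Gaussian distribution'', {\it Ann. Math. Statist.} {\bf 33} (1962), 800--803.

\noindent 9. R.\,G. Laha, ``On some properties of the normal and gamma distributions'', {\it Proc. Amer. Math. Soc.} {\bf 7} (1956), 172--174.

\noindent 10. G. Letac, V. Seshadri, ``On Khatri's characterization of the inverse-Gaussian distribution'', {\it Canad. J. Statist.} {\bf 13} (1985), 249--252.

\noindent 11. G. Letac, V. Seshadri, G.\,A. Whitmore, ``An exact chi-squared decomposition theorem for inverse Gaussian variates'', {\it J. Roy. Statist. Soc. Ser. B} {\bf 47} (1985), 476--481.

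\noindent 12. G.\,D. Lin, J.\,M. Stoyanov, ``New characterizations of the gamma distribution via independence of two statistics by using Anosov's theorem'', arXiv:2207.11473 (2022).

\noindent 13. J. Nash, ``$C^1$ isometric imbeddings'', {\it Ann. of Math.} {\bf 60} (1954), 383--396.

\noindent 14. M.\,C.\,K. Tweedie, ``Statistical properties of inverse Gaussian distributions. I'', {\it Ann. Math. Statist.} {\bf 28} (1957), 362--377.

\end{document}
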